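\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate,hyperref}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\hW}{\widehat{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Reflected Mirror Averaging over Time-Varying Graphs:\\ Link Lifetime versus Convergence Rate for\\ Anonymous or Conservative Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed optimization relies on averaging over a graph whose links may fail without warning. We study how the speed of averaging depends on the lifetime of the links. Suppose that any $W$ consecutive graphs on $m$ vertices share an unknown spanning subgraph of diameter at most $D$, and let $\hW$ be $W$ clipped to $[D,D\ln m]$. For $W\geq 2D$ we give a method, reflected mirror averaging, that sends two real numbers each way per link and round, and reaches accuracy $\epsilon$ in $O(\hW m^{12D/\hW}\ln(1/\epsilon))$ rounds. For large $m$, $11\leq D\leq\sqrt m$ and $m^{-1/24}\leq\epsilon\leq10^{-3}$, we prove a lower bound of the same form with a smaller constant in the exponent. It holds for deterministic anonymous algorithms with unlimited messages. It also holds for randomized algorithms with identifiers that average by moving load along links. For both classes and in this range, the optimal number of rounds is $\Theta(D\ln m\ln(1/\epsilon))$ whenever $W\geq D\ln m$, even if $W=\infty$. We apply the method to accelerated gradient descent and to Bregman PDMM.
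\end{abstract}

\section{Introduction}
Sensor networks, robot teams and clusters of learning machines must often agree on a decision using only messages between neighbors. In the usual model, the $m$ vertices of a graph solve
\begin{equation}
\underset{u\in\mathcal X}{\mbox{minimize}}\quad F(u)=\frac1m\sum_{i=1}^m f_i(u),
\label{problem}
\end{equation}
where $\mathcal X\subseteq\reals^n$ is closed and convex, and the convex function $f_i$ is private to vertex $i$. The case $f_i(u)=\frac12(u-a_i)^2$ is \emph{averaging}. It is also the step through which the network enters most methods for \eqref{problem}.

The Bregman parallel direction method of multipliers (PDMM) of Yu, A\c{c}\i kme\c{s}e and Mesbahi \cite{yu} performs this step in a mirror space. Their consensus bound depends on the spectral gap of an averaging matrix, which they suggest optimizing in advance \cite{fastest}, and they leave time-varying graphs open. The gap also governs the optimal gossip methods for fixed graphs \cite{scaman} and for time-varying graphs \cite{kovalev}. Yet it can be small when information travels quickly. Two equal cliques joined by an edge have diameter $3$, and every symmetric stochastic matrix on that graph has gap $O(1/m)$. On a fixed graph, a spanning tree removes this difficulty \cite{scaman}. However, a precomputed tree or matrix is of little use if the links on which it relies disappear.

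Kuhn, Lynch and Oshman \cite{klo} modeled link lifetime by requiring that any $W$ consecutive graphs share a connected spanning subgraph. Jahja and Yu \cite{jahja} introduced the diameter $D$ of this \emph{backbone} as a parameter. Using identifiers and short broadcasts, they count the vertices in $O(D^3\ln^2m)$ rounds once $W$ exceeds a constant times $D^2\ln^2m$. Hou et al.\ \cite{hou} obtained bounds sublinear in $m$ for constant $W$. Without identifiers, long messages yield the exact average in $O(m)$ rounds \cite{diluna}, and counting can require $\Omega(\ln m)$ rounds even when flooding takes constant time \cite{baldoni}. We know of no published upper and lower bounds that match as functions of $W$ and $D$.

Here we give such bounds, up to the constant in an exponent, for two classes of algorithms. \emph{Anonymous} algorithms are deterministic and use no names for vertices or links. \emph{Conservative} algorithms may use names and randomness, but obtain their outputs by moving load along links. Let $m$ be large, $11\leq D\leq\sqrt m$ and $m^{-1/24}\leq\epsilon\leq10^{-3}$. In either class, the optimal number of rounds for accuracy $\epsilon$ is, up to constant factors, $\ln(1/\epsilon)$ times
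\begin{equation}
\begin{cases}
m^{\Theta(1)} & \text{if } W\leq D,\\
W\,m^{\Theta(D/W)} & \text{if } D\leq W\leq D\ln m,\\
D\ln m & \text{if } D\ln m\leq W\leq\infty.
\end{cases}
\label{regimes}
\end{equation}
Thus averaging is within a polylogarithmic factor of flooding exactly when the backbone lasts $\Omega(D\ln m/\ln\ln m)$ rounds. A factor $\ln m$ remains even if the backbone never fails, because the vertices cannot tell which links belong to it.

For $W\geq2D$, the upper bound comes from a form of mirror averaging whose weights act as multipliers. Its only parameter is a restart period. It carries pairs of mass and weight as in push-sum \cite{kempe}, and exchanges one for the other by the trading-post rule of Shapley and Shubik \cite{shapley}. The lower bound builds on the indistinguishability arguments of \cite{baldoni,diluna}. It also uses staggered failures to hide where a value went, an idea that appears in \cite{chen}.

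We fix the model in \S\ref{preliminaries} and develop the method in \S\ref{method}. Its rate, and the consequences for problem \eqref{problem}, are given in \S\ref{convergence}. The lower bound is the subject of \S\ref{examples}, and \S\ref{conclusion} lists what remains open.

\section{Preliminaries and Background}\label{preliminaries}

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean inner product and norm. A bar denotes a mean over the vertices, as in $\bar a=\frac1m\sum_ia_i$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ bounds on numbers of rounds are absolute. Throughout, $m\geq3$ and $1\leq D\leq m$ are integers, and $W\in\{1,2,\ldots,\infty\}$. For $c>0$, put
\begin{equation}
\hW=\min\{\max\{W,D\},\,D\ln m\},\qquad \tau_c=\hW\,m^{cD/\hW}.
\label{tau}
\end{equation}

\subsection{Bregman divergence and mirror averaging}
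A differentiable, strictly convex function $\phi$ on an open convex set $\mathcal U$ has the divergence $B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$, which obeys
\begin{equation}
\langle\nabla\phi(y)-\nabla\phi(x),u-y\rangle=B_\phi(u,x)-B_\phi(u,y)-B_\phi(y,x).
\label{three point}
\end{equation}
We call $\phi$ a \emph{mirror map} if, in addition, $\nabla\phi$ is onto $\reals^n$ and blows up at the boundary of $\mathcal U$. Following \cite{yu}, the \emph{mirror average} of points $x_j$ with weights $w_j$ is the minimizer of $\sum_jw_jB_\phi(\cdot,x_j)$.

\subsection{Time-varying graphs}
In round $t=1,2,\ldots$ the network is a simple undirected graph $\mathcal G^{(t)}$ on the vertices $1,\ldots,m$. The degree of $i$ in this graph is $d_i^{(t)}$. The sequence is \emph{$(W,D)$-stable} if, for any $W$ consecutive rounds, the edges present in all of them form a connected spanning graph of diameter at most $D$. This backbone may change from one window to the next, and the other edges are arbitrary.

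\subsection{Distributed algorithms}
A vertex has a main state and one register for each incident edge. At the start of a round it sees which edges have vanished, and may read their registers a last time. New edges receive blank registers. The vertex then sends a message on each current edge, receives one on each, and updates its memory. Messages, memory and computation are unrestricted, and arithmetic is exact. The vertices know the round number and may know $m$, $W$, $D$ and $\epsilon$.

An algorithm is \emph{anonymous} if all vertices run the same deterministic program, and this program commutes with permutations of the incident edges. Edges are then told apart only by their registers and by what happens on them. Push-sum with equal splitting is anonymous. So are gradient tracking and Bregman PDMM when their weights are computed from degrees.

An algorithm is \emph{conservative} if the output of each vertex is a real \emph{load}, initially equal to its input, that changes only by transfers across current edges. The amount transferred across an edge is determined by the two messages exchanged on it. Loads may be negative, and vertices may use identifiers and private or shared randomness. Examples are randomized pairwise gossip and load balancing along trees that are repaired after failures.

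An algorithm \emph{reaches accuracy $\epsilon$ in $T$ rounds} if, for every $(W,D)$-stable sequence and all inputs $a_i\in[0,1]$, its outputs $z_i$ after $T$ rounds satisfy
\begin{equation}
\E\,\frac1m\sum_i|z_i-\bar a|\leq\epsilon.
\label{error}
\end{equation}
The expectation is over the random bits of the algorithm, on which the graph sequence does not depend.

\section{Reflected Mirror Averaging}\label{method}
We start from the standard method, whose weights depend on the current graph alone. We then let the weights respond to disagreement, and restart the resulting iteration to obtain a linear rate.

\subsection{Averaging with Prescribed Weights}
The lazy Metropolis iteration is
\begin{equation}
z_i\leftarrow z_i+\sum_{j}\frac{z_j-z_i}{2\max\{d_i^{(t)},d_j^{(t)}\}},
\label{metropolis}
\end{equation}
where $j$ ranges over the current neighbors of $i$. It is anonymous and conservative. On any connected graph its matrix is symmetric, stochastic and positive semi-definite, with second eigenvalue below $1-1/(71m^2)$ \cite[Lemma 2.2]{olshevsky}. It therefore reaches accuracy $\epsilon$ in $\lceil71m^2\ln(1/\epsilon)\rceil$ rounds. This guarantee gains nothing from a small diameter or from links that last.

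\subsection{Reflection}
In Algorithm~\ref{pass}, the register of vertex $i$ for the edge $\{i,j\}$ holds a mass $g_{ij}\geq0$ and a weight $w_{ij}\geq0$. The vertex forms the ratio of its total mass to its total weight. At this ratio it converts every mass into a weight and every weight into a mass, and in the next round it sends each pair back along its edge.

\begin{algorithm}[ht]
\caption{One pass of reflected mirror averaging}\label{pass}
\begin{algorithmic}
\REQUIRE Length $H$; a number $r_i\geq0$ at each vertex.
\STATE Set $S_i=0$, and set every register $(g_{ij},w_{ij})$ to $(0,0)$.
\FOR{$t=1,\ldots,H$}
\STATE Vertex $i$ adds the masses of its vanished edges to $S_i$. New edges get the register $(0,0)$.
\STATE The two ends of each edge swap registers. Then vertex $i$ adds $1/d_i^{(t)}$ to each $w_{ij}$.
\STATE Vertex $i$ computes, with the convention $0/0=0$,
\begin{subequations}
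\begin{align}
x_i^{(t)}&=\frac{r_i+\sum_jg_{ij}}{1+\sum_jw_{ij}},\qquad S_i\leftarrow S_i+x_i^{(t)},\label{average}\\
(g_{ij},w_{ij})&\leftarrow\big(w_{ij}\,x_i^{(t)},\;g_{ij}/x_i^{(t)}\big)\quad\text{for every neighbor }j.\label{reflect}
\end{align}
\end{subequations}
\ENDFOR
\RETURN $r_i'=\frac1H\big(S_i+\sum_jg_{ij}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
When $r_i$ and the masses are positive, $1/x_i^{(t)}$ is the mirror average, for $\phi=-\ln$, of the point $1/r_i$ with weight $1$ and the points $w_{ij}/g_{ij}$ with weights $w_{ij}$. A round trip from $i$ to $j$ multiplies a weight by $x_i^{(t)}/x_j^{(t+1)}$. This is the exponential multiplier update \cite{tseng} for the constraint $\ln x_i\leq\ln x_j$. The weights thus play the roles of both the averaging matrix and the dual variables of Bregman PDMM.
\end{remark}

Two lemmas describe a pass. The first says that mass is conserved and that total weight grows slowly.

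\begin{lemma}\label{lemma budget}
Algorithm~\ref{pass} satisfies $\sum_ir_i'=\sum_ir_i$ and $r_i'\geq\frac1H\sum_{t=1}^Hx_i^{(t)}$. If $\Lambda^{(t)}$ is the sum of all weights at the end of round $t$, then
\begin{equation}
\Lambda^{(t)}+\sum_{t'=1}^t\;\sum_{i:\,r_i>0}\frac{r_i}{x_i^{(t')}}\leq2mt.
\label{budget}
\end{equation}
\end{lemma}

Lasting disagreement across an edge would make one of its weights grow exponentially, which \eqref{budget} forbids. This gives the second lemma, which holds whatever the other edges do.

\begin{lemma}\label{lemma link}
Let the edge $\{i,j\}$ be present throughout the pass, and let $I\subseteq\{1,\ldots,H-1\}$ be an interval on which $x_i^{(t)}>0$. Then $x_j^{(t+1)}>0$ for $t\in I$, and
\begin{equation}
\prod_{t\in I}x_j^{(t+1)}\geq(2m^2H)^{-2}\prod_{t\in I}x_i^{(t)}.
\label{link}
\end{equation}
\end{lemma}

\subsection{Restarting on the Residual}
We will see that a pass gives every vertex a definite fraction of the mean. Algorithm~\ref{restart} sets aside the part that all vertices have in common and repeats on the rest.

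\begin{algorithm}[ht]
\caption{Restarted reflected mirror averaging}\label{restart}
\begin{algorithmic}
\REQUIRE Length $H$; inputs $a_i\geq0$.
\STATE Each vertex sets $y=0$ and $r_i=a_i$.
\FOR{each epoch}
\STATE Run Algorithm~\ref{pass} on $(r_i)$ to obtain $(r_i')$.
\STATE Compute $\beta=\min_ir_i'$ by taking minima with neighbors for $H$ rounds.
\STATE Each vertex sets $y\leftarrow y+\beta$ and $r_i\leftarrow r_i'-\beta$.
\ENDFOR
\RETURN $z_i=y+r_i$.
\end{algorithmic}
\end{algorithm}

This algorithm is anonymous. It is also conservative, because the load $y+\frac1H\big((H-t)r_i+S_i+\sum_jg_{ij}\big)$ of vertex $i$ after round $t$ of a pass changes only through the swaps.

\section{Convergence}\label{convergence}
We now bound the rate of Algorithm~\ref{restart} under the following conditions. The proofs are collected in the Appendix.

\begin{assumption}\label{assumption}
\begin{enumerate}[(a)]
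\item The graph sequence is $(W,D)$-stable with $W\geq2D$.
\item The length of a pass is $H=\min\{W,\lceil2D\ln m\rceil\}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{theorem upper}
Under Assumption~\ref{assumption}, Algorithm~\ref{pass} satisfies
\begin{equation}
\min_ir_i'\geq\delta\,\bar r,\qquad\delta=\tfrac1{64}\,m^{-12D/H}.
\label{harnack}
\end{equation}
After $k$ epochs of Algorithm~\ref{restart}, all vertices hold the same $y$, and $0\leq\bar a-y=\bar r\leq(1-\delta)^k\bar a$. For $\epsilon\in(0,1/2]$, the algorithm reaches accuracy $\epsilon$ in $O(\tau_{12}\ln(1/\epsilon))$ rounds.
\end{theorem}

In outline, \eqref{budget} yields one vertex whose iterates have geometric mean at least $\bar r/2$. Lemma~\ref{lemma link} carries this bound along the backbone, losing a factor $m^{O(1/H)}$ on each edge. The algorithm never has to identify that vertex or the backbone.

If $W<2D$, then $\tau_{12}\geq m^6$, and \eqref{metropolis} already reaches accuracy $\epsilon$ in $O(\tau_{12}\ln(1/\epsilon))$ rounds. The upper bounds in \eqref{regimes} therefore hold for every $W$.

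Vectors are averaged by applying Algorithm~\ref{restart} to the positive and negative parts of each coordinate, with $4n$ real numbers per message. All vertices obtain exactly the same estimate, which makes centralized methods easy to emulate. We first treat Nesterov's method \cite{nesterov}, with gradients tracked through their differences as in \cite{diging}.

\begin{corollary}\label{corollary smooth}
Let Assumption~\ref{assumption} hold and $\mathcal X=\reals^n$. Let each $\nabla f_i$ be $L$-Lipschitz and $F$ be $\mu$-strongly convex, with $L$ and $\mu$ known, and put $\kappa=L/\mu$. Let $x^{(0)}$ be a common starting point and $G_0=\frac1m\sum_i\lVert\nabla f_i(x^{(0)})\rVert$. For $\epsilon\in(0,1/2]$, an anonymous algorithm gives all vertices the same point $x$, with $F(x)-\min F\leq\epsilon G_0^2/\mu$, in
\[
O\big(\tau_{12}\sqrt\kappa\,\ln(2\kappa)\ln(1/\epsilon)\big)\ \text{rounds.}
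\]
\end{corollary}

For nonsmooth objectives we emulate Bregman PDMM \cite{yu} on the complete graph. From $\nu_i^{(0)}=0$ and a common $y^{(0)}\in\mathcal X\cap\mathcal U$, with $\rho>0$, iterate
\begin{subequations}\label{pdmm}
\begin{align}
x_i^{(k+1)}&=\argmin_{x\in\mathcal X}\ f_i(x)+\langle\nu_i^{(k)},x\rangle+\rho B_\phi(x,y^{(k)}),\label{pdmm x}\\
y^{(k+1)}&=\argmin_{y\in\mathcal X}\ \phi(y)-\langle\zeta^{(k+1)},y\rangle,\label{pdmm y}\\
\nu_i^{(k+1)}&=\nu_i^{(k)}+\rho\,(x_i^{(k+1)}-z^{(k+1)}).
\end{align}
\end{subequations}
Here $z^{(k)}$ and $\zeta^{(k)}$ are the common estimates of the means of $x_i^{(k)}$ and $\nabla\phi(x_i^{(k)})$.

\begin{corollary}\label{corollary pdmm}
Let Assumption~\ref{assumption} hold, let $\mathcal X$ be compact with diameter $R>0$, and let each $f_i:\reals^n\to\reals$ be $L$-Lipschitz. Let $\phi$ be a mirror map that is $1$-strongly convex on $\mathcal X\cap\mathcal U$, with $\mathcal X$ in the closure of $\mathcal U$. Run $K$ iterations of \eqref{pdmm}, computing each estimate to within $R/K^2$. Then $\hat z=\frac1K\sum_{k=1}^Kz^{(k)}$ satisfies, for all $u\in\mathcal X\cap\mathcal U$,
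\[
F(\hat z)-F(u)\leq\frac1K\Big(\rho B_\phi(u,y^{(0)})+\rho R^2+\frac{L^2}{2\rho}+LR\Big).
\]
An iteration takes $O(\tau_{12}\ln(2+KG/R))$ rounds, where $G$ is the largest norm of a vector averaged in it.
\end{corollary}

No spectral gap appears in either corollary.

\section{Worst-case examples}\label{examples}
We next exhibit graph sequences on which the form of the bound in Theorem~\ref{theorem upper} cannot be improved.

\begin{theorem}\label{theorem lower}
There are absolute constants $c_0,m_0>0$ with the following property. Let $m\geq m_0$, $11\leq D\leq\sqrt m$, $1\leq W\leq\infty$ and $m^{-1/24}\leq\epsilon\leq10^{-3}$. If an anonymous algorithm or a conservative algorithm reaches accuracy $\epsilon$ in $T$ rounds, then
\[
T\geq c_0\,\tau_{1/912}\ln(1/\epsilon).
\]
\end{theorem}

The examples consist of a fully linked core and of outside teams that reach the core through servers. The vertices need to learn the number of teams of each sign. In every stage, some servers are expelled from the core, and so are some vertices that have just stopped serving. The two numbers depend on the answer, but their sum does not, and the core sees only the sum. The expelled vertices form new teams, whose relative imbalance is about $1+1/h$ times that of the teams formed one stage earlier. Starting from imbalance $\epsilon$, this can continue for order $h\ln(1/\epsilon)$ stages. Keeping one server per team alive for $k$ further stages multiplies the size of the network by about $\min\{\binom{k+2h}{k},e^{6h}\}$. The two terms of this minimum produce the last two cases of \eqref{regimes}.

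Combining the theorems gives \eqref{regimes} and, in particular, the following.

\begin{corollary}\label{corollary tight}
In the range of Theorem~\ref{theorem lower}, let $T^\star$ be the least number of rounds in which an anonymous algorithm reaches accuracy $\epsilon$. If $W\geq D\ln m$, then
\[
T^\star=\Theta\big(D\ln m\,\ln(1/\epsilon)\big).
\]
As $m\to\infty$ within this range, $T^\star\leq D(\ln m)^{O(1)}$ if and only if $W=\Omega(D\ln m/\ln\ln m)$, and $T^\star\leq Dm^{o(1)}$ if and only if $W/D\to\infty$. The same statements hold for conservative algorithms.
\end{corollary}

Taking $\epsilon=m^{-1/24}$ shows that exact averaging needs $\Omega(D\ln^2m)$ rounds in both classes, even with a permanent backbone. Averaging is also the case $\kappa=1$ of Corollary~\ref{corollary smooth}, and objective error $\epsilon^2/2$ there means distance $\epsilon$. For bounded $\kappa$ and in the corresponding range of accuracies, that corollary is therefore optimal among anonymous algorithms, up to the constant in the exponent.

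\begin{remark}
Some restriction on the algorithm is necessary. With identifiers and unlimited messages, the vertices can flood all inputs in $D$ rounds when $W\geq D$. Some lower limit on $\epsilon$ is necessary too, since anonymous algorithms can find the exact average in $O(m)$ rounds \cite{diluna}.
\end{remark}

\section{Conclusions}\label{conclusion}
Letting the weights of mirror averaging act as multipliers gives a method whose rate depends on the diameter and the lifetime of an unknown backbone. For anonymous and for conservative algorithms, in the range of Theorem~\ref{theorem lower}, this rate is optimal up to a constant factor when $W\geq D\ln m$. For $2D\leq W<D\ln m$ it is optimal up to the constant in the exponent, which we have not determined. Other open questions concern non-conservative algorithms with identifiers and short messages, finite-precision arithmetic, and the best joint dependence on the network and on $\kappa$.

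\section*{APPENDIX}

\subsection*{A. Lemma~\ref{lemma budget}}
\begin{proof}
Let $g_{ij}$ and $w_{ij}$ be the values used in \eqref{average}. Updates \eqref{average} and \eqref{reflect} increase $S_i+\sum_jg_{ij}$ by
\[
x_i^{(t)}\Big(1+\sum_jw_{ij}\Big)-\sum_jg_{ij}=r_i.
\]
The other operations preserve the sum of this quantity over $i$. Hence $\sum_ir_i'=\sum_ir_i$. Masses are nonnegative, so $Hr_i'\geq\sum_tx_i^{(t)}$.

Swaps and vanishing edges do not increase the total weight, and the terms $1/d_i^{(t)}$ add at most $m$ in a round. If $x_i^{(t)}>0$, the weights at $i$ after \eqref{reflect} sum to
\[
\sum_jg_{ij}/x_i^{(t)}=1+\sum_jw_{ij}-r_i/x_i^{(t)}.
\]
If $x_i^{(t)}=0$, then $r_i=0$ and these weights are zero. Thus $\Lambda^{(t)}\leq\Lambda^{(t-1)}+2m-\sum_{i:r_i>0}r_i/x_i^{(t)}$, and \eqref{budget} follows from $\Lambda^{(0)}=0$.
\end{proof}

\subsection*{B. Lemma~\ref{lemma link}}
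\begin{proof}
For $t\in I$, let $\omega_t\geq1/m$ be the weight $w_{ij}$ that vertex $i$ uses in \eqref{average} in round $t$. In round $t+1$, vertex $j$ receives the mass $\omega_tx_i^{(t)}>0$, so $x_j^{(t+1)}>0$. It converts this mass into the weight
\[
\omega_t'=\omega_t\,x_i^{(t)}/x_j^{(t+1)},
\]
which is at most $2mH$ by \eqref{budget}. If $t+2\in I$, this weight returns to $i$, and $\omega_{t+2}\geq\omega_t'$. Consequently, the product of $x_i^{(t)}/x_j^{(t+1)}=\omega_t'/\omega_t$ over the even $t\in I$ is at most $2m^2H$. The same holds for the odd $t\in I$, and the two bounds together give \eqref{link}.
\end{proof}

\subsection*{C. Theorem~\ref{theorem upper}}
\begin{proof}
Assumption~\ref{assumption} implies $2D\leq H\leq W$ and $\hW\leq H\leq3\hW$. We may assume $\bar r>0$. Put $H'=H-D\geq H/2$. By \eqref{budget} at time $H'$, some vertex $i$ with $r_i>0$ satisfies
\[
\frac1{H'}\sum_{t=1}^{H'}\frac1{x_i^{(t)}}\leq\frac{2m}{\sum_jr_j}=\frac2{\bar r}.
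\]
The geometric mean of $x_i^{(1)},\ldots,x_i^{(H')}$ is therefore at least $\bar r/2$.

Any vertex $j$ is joined to $i$ by a path of $d\leq D$ edges that are present throughout the pass. Apply Lemma~\ref{lemma link} to these edges in turn, shifting the interval by one round each time. The geometric mean of $x_j^{(d+1)},\ldots,x_j^{(d+H')}$ is then at least $\frac{\bar r}2(2m^2H)^{-2d/H'}$. Lemma~\ref{lemma budget} and the inequality of arithmetic and geometric means give
\[
r_j'\geq\frac{\bar r}4\,(2m^2H)^{-4D/H}.
\]
Write $H=\lambda D$ with $\lambda\geq2$. Then $2m^2H\leq2\lambda m^3$ and $(2\lambda)^{4/\lambda}\leq16$, which proves \eqref{harnack}.

The next $H$ rounds also share a backbone of diameter at most $D$, so all vertices find the same $\beta\geq\delta\bar r$. An epoch thus preserves $r_i\geq0$ and $y+\bar r=\bar a$, and multiplies $\bar r$ by at most $1-\delta$. Finally,
\[
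\frac1m\sum_i|z_i-\bar a|=\frac1m\sum_i|r_i-\bar r|\leq2\bar r.
\]
Hence $\lceil\delta^{-1}\ln(2/\epsilon)\rceil$ epochs of $2H$ rounds suffice.
\end{proof}

\subsection*{D. Corollary~\ref{corollary smooth}}
\begin{proof}
Each vertex keeps two nonnegative residual vectors $r_i^+$ and $r_i^-$, and a common estimate, all initially zero. A \emph{call} with inputs $v_i\in\reals^n$ and tolerance $\eta\leq1/2$ adds the positive and negative parts of $v_i$ to $r_i^+$ and $r_i^-$. It then runs $\lceil\delta^{-1}\ln(1/\eta)\rceil$ epochs on all $2n$ coordinates. The minima extracted from $r^+$ are added to the estimate, and those extracted from $r^-$ are subtracted. A call takes $O(\tau_{12}\ln(1/\eta))$ rounds.

The sum of all means $\bar v$ supplied so far differs from the estimate by $\bar r^+-\bar r^-$. The norm of this error is at most $\varrho=\norm{\bar r^++\bar r^-}$. Theorem~\ref{theorem upper}, applied to each coordinate, and the triangle inequality give
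\begin{equation}
\varrho_{\rm after}\leq\eta\Big(\varrho_{\rm before}+\frac1m\sum_i\norm{v_i}\Big).
\label{call}
\end{equation}

Put $\alpha=\kappa^{-1/2}$, $\eta=\alpha^2/17$ and $z^{(0)}=x^{(0)}$. Every vertex iterates
\[
y^{(k)}=\frac{x^{(k)}+\alpha z^{(k)}}{1+\alpha},\quad
x^{(k+1)}=y^{(k)}-\frac{p^{(k)}}L,\quad
z^{(k+1)}=(1-\alpha)z^{(k)}+\alpha y^{(k)}-\frac\alpha\mu p^{(k)}.
\]
Here $p^{(k)}$ is the estimate after a call with inputs $\nabla f_i(y^{(k)})-\nabla f_i(y^{(k-1)})$, the second term being omitted for $k=0$. If $\varrho_k$ is the value of $\varrho$ after this call, then $\lVert p^{(k)}-\nabla F(y^{(k)})\rVert\leq\varrho_k$.

Let $x^\star$ minimize $F$, and put $V(x,z)=F(x)-F(x^\star)+\frac\mu2\norm{z-x^\star}^2$. A step from $(x,z)$ to $(x^+,z^+)$ with the exact gradient $p=\nabla F(y)$ multiplies $V$ by at most $1-\alpha$. To see this standard fact, put $w=(1-\alpha)z+\alpha y$, note that $y=(1-\alpha)x+\alpha w$, and add
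\begin{align*}
F(x^+)-F(x^\star)&\leq(1-\alpha)(F(x)-F(x^\star))+\alpha\langle p,w-x^\star\rangle-\tfrac{\alpha\mu}2\norm{y-x^\star}^2-\tfrac1{2L}\norm p^2,\\
\tfrac\mu2\norm{z^+-x^\star}^2&\leq\tfrac{(1-\alpha)\mu}2\norm{z-x^\star}^2+\tfrac{\alpha\mu}2\norm{y-x^\star}^2-\alpha\langle p,w-x^\star\rangle+\tfrac1{2L}\norm p^2.
\end{align*}

Since $\norm{\nabla F}^2\leq2L(F-F(x^\star))$, the function $\sqrt{F-F(x^\star)}$ is $\sqrt{L/2}$-Lipschitz. A gradient error of norm $\varrho$ therefore changes $\sqrt{V(x^+,z^+)}$ by at most $\varrho/\sqrt L$. Put $A_k=\sqrt{V(x^{(k)},z^{(k)})}$ and $C_k=\varrho_k/\sqrt L$. Using \eqref{call} and $\lVert y^{(k)}-x^\star\rVert\leq\sqrt{2/\mu}\,A_k$, we get
\[
A_{k+1}\leq(1-\alpha/2)A_k+C_k,\qquad
C_{k+1}\leq\eta\Big(C_k+\frac{\sqrt2}\alpha(A_k+A_{k+1})\Big).
\]
Let $A=G_0/\sqrt\mu$ and $\lambda=1-\alpha/4\geq3/4$. Strong convexity gives $A_0\leq A$, and \eqref{call} gives $C_0\leq\alpha A/4$. Because $\frac1{17}\cdot\frac43\big(\frac14+2\sqrt2\big)<\frac14$, induction yields $A_k\leq A\lambda^k$ and $C_k\leq\frac\alpha4A\lambda^k$. Hence $O(\sqrt\kappa\ln(1/\epsilon))$ calls suffice.
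\end{proof}

\subsection*{E. Corollary~\ref{corollary pdmm}}
\begin{proof}
Put $\xi=R/K^2$. The vertices find $G$ by flooding a maximum. They obtain each estimate from a call as in Appendix~D, started from zero, with $\eta=\min\{1/2,\xi/G\}$. This gives the cost of an iteration.

Drop the index $k$, and mark the next iterate by $+$. Put $\tilde\nu_i=\nu_i-\bar\nu$ and $\Delta_i=x_i^+-\bar x^+$. Then $\tilde\nu_i^+=\tilde\nu_i+\rho\Delta_i$ and $\norm{\bar\nu}\leq\rho(K-1)\xi$. The optimality conditions of \eqref{pdmm x} and \eqref{pdmm y}, with \eqref{three point}, give
\begin{align*}
f_i(x_i^+)-f_i(u)&\leq\langle\nu_i,u-x_i^+\rangle+\rho B_\phi(u,y)-\rho B_\phi(u,x_i^+),\\
\frac1m\sum_iB_\phi(u,x_i^+)&\geq B_\phi(u,y^+)+\frac1{2m}\sum_i\norm{\Delta_i}^2-\xi R.
\end{align*}
The second line is the mirror averaging inequality of \cite{yu} with an error term. It uses $\sum_iB_\phi(y^+,x_i^+)\geq\frac12\sum_i\lVert y^+-x_i^+\rVert^2\geq\frac12\sum_i\norm{\Delta_i}^2$. Moreover,
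\[
\frac1m\sum_i\langle\nu_i,u-x_i^+\rangle=\langle\bar\nu,u-\bar x^+\rangle+\frac1m\sum_i\Big(\frac{\norm{\tilde\nu_i}^2-\lVert\tilde\nu_i^+\rVert^2}{2\rho}+\frac\rho2\norm{\Delta_i}^2\Big).
\]
Combine these relations and sum over the iterations. With $\hat x_i=\frac1K\sum_{k=1}^Kx_i^{(k)}$, convexity gives
\[
\frac Km\sum_i\big(f_i(\hat x_i)-f_i(u)\big)\leq\rho B_\phi(u,y^{(0)})+\rho R^2-\frac1{2\rho m}\sum_i\lVert\tilde\nu_i^{(K)}\rVert^2.
\]
Finally, $K\norm{\hat x_i-\hat z}\leq\lVert\tilde\nu_i^{(K)}\rVert/\rho+R$. The claim follows from the Lipschitz bound and the inequality $Ls-s^2/2\leq L^2/2$.
\end{proof}

\subsection*{F. Theorem~\ref{theorem lower}}
\begin{proof}
Let $h$ be a positive integer, to be chosen in Step~5, and put
\[
J=\Big\lfloor\frac12\ln\frac1{33\epsilon}\Big\rfloor\geq1,\qquad K=hJ,\qquad
\ell=\Big\lfloor\frac{D-3}8\Big\rfloor\geq\frac D{18},\qquad k=\lceil W/\ell\rceil,
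\]
with $k=\infty$ if $W=\infty$. We show that accuracy $\epsilon$ cannot be reached in $\ell K$ rounds. This also excludes fewer rounds, since an algorithm may idle. Define integers $q_0>\cdots>q_K$ by
\[
q_K=2h,\qquad q_{t-1}=\lceil(1+1/h)q_t\rceil.
\]
Since $q_{t-1}\leq(1+2/h)q_t$, we have
\begin{equation}
q_0\leq2he^{2J},\qquad\frac h{2q_0}\geq\frac{e^{-2J}}4>8\epsilon.
\label{gap}
\end{equation}

\medskip\noindent\emph{Step 1: the schedule.}
The construction depends on $\theta\in\{-h,0,h\}$. We first specify which pairs in a set of \emph{hubs} are \emph{linked} in each of $K$ \emph{stages}. Each hub $v$ will have an exit time $e(v)\in\{0,\ldots,K,\infty\}$, and a sign $\sigma=\pm1$ if $e(v)$ is finite. The hubs with sign $\sigma$ and exit time $s$ will be divided into $q_s+\sigma\theta$ sets, called \emph{$(\sigma,s)$-teams}.

There is one \emph{root}, which never exits. There are $2q_0$ \emph{data hubs} with exit time $0$. Of these, $q_0+\sigma\theta$ have sign $\sigma$, and each is a team by itself. The remaining hubs form disjoint \emph{pools}, one for each triple $(\sigma,s,b)$ with $\sigma=\pm1$ and $0\leq s\leq b<K$. This pool \emph{operates} in the stages $b<t\leq b'$, where $b'=\min\{b+k+1,K\}$. Its parameters are multiples $u_t$ of $q_s$, defined by
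\begin{equation}
u_{b'}=q_s,\qquad u_t=q_s\Big\lceil\frac{u_{t+1}}{q_s}\cdot\frac{q_s+q_t}{q_s-q_t}\Big\rceil\quad(b<t<b').
\label{u}
\end{equation}
The pool has $M_b=u_{b+1}(q_s+q_{b+1})$ members. Put $M_t=u_t(q_s-q_t)$ for $b<t\leq b'$. By \eqref{u},
\begin{equation}
M_{t-1}\geq u_t(q_s+q_t)\qquad(b<t\leq b').
\label{enough}
\end{equation}

Initially all members are \emph{active}. In a stage $t$ in which the pool operates, it starts with $M_{t-1}$ active members and proceeds as follows.
\begin{enumerate}[(i)]
\item Each $(\sigma,s)$-team is assigned $u_t$ active members, which \emph{serve} all hubs of that team. No member serves two teams. If $t>b+1$, a team's servers are chosen among the active members that served it in stage $t-1$.
\item Exactly $u_t(q_t+\sigma\theta)$ servers exit at time $t$ with sign $\sigma$. The other $M_t$ servers remain active. The choice leaves them spread over the teams as evenly as possible.
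\item Among the active members that did not serve, exactly $u_t(q_t-\sigma\theta)$ exit at time $t$ with sign $-\sigma$. The other $M_{t-1}-u_t(q_s+q_t)$ become inactive and never exit.
\end{enumerate}
Members still active after stage $b'$ never exit. These choices are possible by \eqref{enough} and $|\theta|<q_t$. In particular, for $t<b'$, rule (ii) leaves each team at least $\lfloor M_t/(q_s+\sigma\theta)\rfloor\geq u_{t+1}$ active members.

For either sign $\sigma'$, the pool loses $u_t(q_t+\sigma'\theta)$ members with that sign at time $t$. We distribute them equally among the $q_t+\sigma'\theta$ new $(\sigma',t)$-teams. Thus each new team receives $u_t$ hubs from each operating pool, where $u_t$ is that pool's parameter. This composition does not depend on $\theta$.

Hubs $v$ and $v'$ are linked in stage $t$ if $t\leq\min\{e(v),e(v')\}$, or if one serves the other in that stage. The number $N$ of hubs does not depend on $\theta$. Step~5 will ensure $N\leq m^{1/4}$.

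\medskip\noindent\emph{Step 2: the graphs.}
For every ordered pair of distinct hubs $(v,v')$, attach to $v$ a permanent path of $\ell$ new vertices, called its \emph{tail} toward $v'$. Each stage lasts $\ell$ rounds. During a stage, the tips of the tails of $(v,v')$ and $(v',v)$ are joined by a \emph{middle edge} exactly when $v$ and $v'$ are linked. After stage $K$ the graph stays fixed.

This uses at most $\ell N^2\leq m/2$ vertices. The remaining $m'\geq m/2$ vertices become permanent leaves. Each data hub gets $\lfloor m'/(2q_0)\rfloor$ of them, and the root gets the rest. A data hub and its leaves then number
\begin{equation}
p=1+\lfloor m'/(2q_0)\rfloor\geq m/(4q_0).
\label{p}
\end{equation}
The positive data hubs and their leaves have input $1$, and all other vertices have input $0$. So $\bar a=p(q_0+\theta)/m$. The \emph{cluster} of a hub consists of the hub, its tails and its leaves.

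We check that the sequence is $(W,D)$-stable. Count all rounds after stage $K$ as part of that stage. Any $W$ consecutive rounds lie in stages $t_0+1,\ldots,t_1$ with $t_1-t_0\leq k+1$. The hubs with $e(v)\geq t_1$ are pairwise linked in all these stages.

Any other hub $v$ has a sign $\sigma$ and an exit time $s<t_1$. Put $b=\max\{s,t_0\}$. The pool $(\sigma,s,b)$ operates in stage $t_1$, so one of its members $v'$ serves $v$ then. This member has $e(v')\geq t_1$ and has served $v$ since stage $b+1$. It was also linked to $v$ in every stage up to $s$. Hence $v$ and $v'$ are linked throughout the window. The lasting links give the hubs diameter at most $3$, so the backbone has diameter at most $3(2\ell+1)+2\ell\leq D$.

A tip is at distance $\ell$ from its hub, and a stage has only $\ell$ rounds. Once any random bits are fixed, we therefore have the following locality property.
\begin{itemize}
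\item[(L)] If a middle edge is present in a stage, the messages crossing it during that stage are determined by the states of its two tails at the start of the stage.
\end{itemize}

\medskip\noindent\emph{Step 3: conservative algorithms.}
Take $\theta=0$. Make each choice in (i)--(iii) uniformly at random among those allowed, and form the new teams by any fixed rule. Fix the random bits of the algorithm, and let $\mathcal F_t$ be generated by the choices in stages up to $t$. Define
\[
\psi_t(v)=\begin{cases}\sigma/q_s&\text{if }e(v)=s\leq t\text{ and }v\text{ has sign }\sigma,\\0&\text{if }e(v)>t.\end{cases}
\]

Consider a pool $(\sigma,s,b)$ that operates in stage $t$, and condition on $\mathcal F_{t-1}$. Since $q_s$ divides all its parameters, rule (ii) always leaves equally many active members with each team. An active member therefore serves with probability $u_tq_s/M_{t-1}$. Given that it serves a particular team, it exits with probability $q_t/q_s$. Together with (iii), this shows that it exits with each sign with the same probability $u_tq_t/M_{t-1}$. Hence, for every hub,
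\begin{equation}
\E[\psi_t(v)\mid\mathcal F_{t-1}]=\psi_{t-1}(v).
\label{mart1}
\end{equation}
For every pair of hubs we also have
\begin{equation}
\E\big[\mathbf 1\{v,v'\text{ linked in stage }t\}\,(\psi_t(v)-\psi_t(v'))\mid\mathcal F_{t-1}\big]=0.
\label{mart2}
\end{equation}
Indeed, if neither has exited before $t$, they are certainly linked and \eqref{mart1} applies. If both have, they are not linked. If only $v'$ has, at time $s$ with sign $\sigma$, they are linked exactly when $v$ serves the team of $v'$. On that event, $\psi_t(v)$ has conditional mean $(q_t/q_s)(\sigma/q_t)=\psi_t(v')$.

Let $Z_t(v)$ be the sum of $z_i-\bar a$ over the cluster of $v$ after stage $t$, where $z_i$ is the load. Put $\Phi_t=\sum_v\psi_t(v)Z_t(v)$. If $Y_{v'v}$ is the net load moved from the cluster of $v'$ to that of $v$ in stage $t$, then
\[
\Phi_t-\Phi_{t-1}=\sum_v(\psi_t(v)-\psi_{t-1}(v))Z_{t-1}(v)+\sum_{\{v,v'\}}Y_{v'v}(\psi_t(v)-\psi_t(v')).
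\]
By (L), $Y_{v'v}$ is the indicator in \eqref{mart2} times an $\mathcal F_{t-1}$-measurable number. The probability space is finite, so \eqref{mart1} and \eqref{mart2} give $\E\,\Phi_K=\Phi_0$.

There are $q_0$ data hubs of each sign and their clusters have equal sizes, so $\Phi_0=p$. Also $|\psi_K|\leq1/(2h)$. By \eqref{p} and \eqref{gap},
\[
\E\,\frac1m\sum_i|z_i-\bar a|\geq\frac{2hp}m\geq\frac h{2q_0}>8\epsilon.
\]
Averaging over the random bits, we find a fixed graph sequence that violates \eqref{error}.

\medskip\noindent\emph{Step 4: anonymous algorithms.}
Fix one schedule with $\theta=h$ and one with $\theta=-h$. The \emph{status} $\chi_t(v)$ of a hub at time $t$ consists of three items:
\begin{itemize}
\item its pool, or its sign if it is a data hub, or the fact that it is the root;
\item the set of stages up to $t$ in which it has served;
\item its exit time if $e(v)\leq t$, and otherwise the fact that $e(v)>t$.
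\end{itemize}
A status determines all earlier statuses of the hub. It also determines the sign of a hub that has exited, by (ii) and (iii). The numbers of members that stay behind in (ii) and (iii) do not involve $\theta$. Hence:
\begin{itemize}
\item[(S)] The number of hubs with $e(v)>t$ and a given status at time $t$ is the same in both schedules.
\end{itemize}
The \emph{record} $\rec_t(v,v')$ is the sequence of length $t$ whose $j$th entry is $\chi_{j-1}(v')$ if the two hubs are linked in stage $j$, and a blank otherwise.

\smallskip\noindent\emph{Claim 1.} The multiset of records $\rec_t(v,v')$ over $v'\neq v$ is a function of $\chi_t(v)$, and this function is the same in both schedules.

To prove this, first blank out all entries with $j>\min\{e(v),e(v')\}$, and call the result the \emph{core record}. It is a string of statuses followed by blanks. Temporarily include $v'=v$, as if $v$ were linked to itself until it exits. The number $\min\{t,e(v)\}$ is determined by $\chi_t(v)$. For $1\leq j\leq\min\{t,e(v)\}$, the core records that begin with a given string of $j$ statuses correspond to the hubs with $e(v')>j-1$ and a given status at time $j-1$. By (S), their number is the same in both schedules. These numbers and $N$ determine the multiset of core records. The contribution of $v'=v$ is determined by $\chi_t(v)$ and can be removed.

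A record differs from its core record only if one of the two hubs has served the other by stage $t$. It remains to show that, over these partners $v'$, the multiset of pairs (record, core record) is determined by $\chi_t(v)$. There are two disjoint kinds of partner.

First, $v$ may have served a team. It has then served exactly one, whose sign and exit time are specified by the pool of $v$. Each such team has the same number of hubs of each status, in both schedules. The statuses of $v$ and of a team member determine both records.

Second, $v$ may have exited, at time $s$ with sign $\sigma$. For each pool $(\sigma,s,b)$ and each $j$ with $b<j\leq\min\{t,b'\}$, exactly $u_j$ members have served $v$ in all of the stages $b+1,\ldots,j$. This fixes the number of members whose last service up to time $t$ was in stage $j$. Such a member has $e(v')\geq j$ and has served continuously from stage $b+1$ through stage $j$. Its statuses up to time $j-1$, and hence both records, are determined. This proves Claim~1.

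\smallskip\noindent\emph{Claim 2.} After stage $t$, the main state of a hub $v$, the states of its leaves and its registers for them are functions of $\chi_t(v)$. The state of its tail toward $v'$ and its register for that tail are functions of $(\chi_t(v),\rec_t(v,v'))$. These functions are the same in both schedules.

This holds for $t=0$. Suppose that it holds for $t-1$. The pair $(\chi_t(v),\rec_t(v,v'))$ determines the state of the tail of $(v,v')$ at the start of stage $t$, and whether its middle edge is present. If the edge is present, the pair also determines $\chi_{t-1}(v')$ and $\rec_{t-1}(v',v)$, since the latter has blanks in the same places and otherwise lists earlier statuses of $v$. It therefore determines the state of the opposite tail and, by (L), all messages that enter through the middle edge.

By Claim~1, the initial state of the cluster and everything that enters it during the stage are thus determined by $\chi_t(v)$, up to a permutation of the tails. The program is deterministic and commutes with this permutation. This proves Claim~2.

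\smallskip
Each schedule has at least $q_0-h\geq q_0/2$ data hubs of each sign, and data hubs of equal sign have equal status. By Claim~2 and \eqref{p}, we can pair at least $pq_0\geq m/4$ vertices of one execution with distinct vertices of the other that give the same output. The two means differ by $2hp/m\geq h/(2q_0)>8\epsilon$. The mean errors of the two executions therefore sum to more than $2\epsilon$, and one execution violates \eqref{error}.

\medskip\noindent\emph{Step 5: size of the construction.}
For $t=b+j$, the factor $(q_s+q_t)/(q_s-q_t)$ in \eqref{u} is at most
\[
\gamma_j=1+\frac2{(1+1/h)^j-1}\leq1+\frac{2h}j.
\]
For finite $k$ this gives $\prod_{j\leq k}\gamma_j\leq\binom{k+2h}k$. It also gives $\prod_{j\leq h}\gamma_j\leq\binom{3h}h\leq(27/4)^h\leq e^{2h}$. For $j>h$ we have $(1+1/h)^j\geq2^{\lfloor j/h\rfloor}$, so $\sum_{j>h}(\gamma_j-1)\leq h\sum_{i\geq1}2^{2-i}=4h$. Therefore
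\[
\prod_{j\leq k}\gamma_j\leq\Gamma:=\min\Big\{\binom{k+2h}k,\;e^{6h}\Big\},
\]
where the first term is omitted if $k=\infty$. Note that $h\leq\Gamma$.

Each rounding in \eqref{u} adds at most $q_s$, so $u_{b+1}\leq q_0K\Gamma$. There are at most $2K^2$ pools, each with at most $2q_0^2K\Gamma$ members. Using \eqref{gap}, $K=hJ$ and $J^3\leq e^{2J}$, we obtain
\[
N\leq5q_0^2K^3\Gamma\leq20\,h^5J^3e^{4J}\Gamma\leq20\,e^{6J}\Gamma^6\leq\epsilon^{-3}\Gamma^6.
\]
Since $\epsilon\geq m^{-1/24}$, the requirement $N\leq m^{1/4}$ holds as soon as $\Gamma\leq m^{1/48}$.

Put $\lambda=\hW/D\in[1,\ln m]$ and $Q=m^{1/(912\lambda)}$, so that $\tau_{1/912}=D\lambda Q$. Suppose first that $Q\geq e^3$. Then $\lambda<\ln m$, so $W\leq\hW$ and $k\leq k':=\lceil18\lambda\rceil\leq19\lambda$. Choose $h=\lfloor k'Q/8\rfloor\geq\lambda Q$. Then
\[
\Gamma\leq\binom{k'+2h}{k'}\leq\big(e(1+Q/4)\big)^{k'}\leq Q^{k'}\leq m^{1/48}.
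\]
Suppose next that $Q<e^3$. Choose $h=\lfloor(\ln m)/288\rfloor$, so that $\Gamma\leq e^{6h}\leq m^{1/48}$. For $m\geq m_0$ we have $h\geq(\ln m)/576\geq\lambda Q/(576e^3)$.

In both cases $h=\Omega(\lambda Q)$. Since $\ell\geq D/18$ and $J=\Omega(\ln(1/\epsilon))$, the number of rounds $\ell K=\ell hJ$ is $\Omega(\tau_{1/912}\ln(1/\epsilon))$.
\end{proof}

\subsection*{G. Corollary~\ref{corollary tight}}
\begin{proof}
Algorithm~\ref{restart} and iteration \eqref{metropolis} belong to both classes. With $\lambda=\hW/D\in[1,\ln m]$, the upper bounds of \S\ref{convergence} and Theorem~\ref{theorem lower} give
\[
c_0\,\lambda\,m^{1/(912\lambda)}\leq\frac{T^\star}{D\ln(1/\epsilon)}\leq O\big(\lambda\,m^{12/\lambda}\big).
\]
For $\lambda=\ln m$, both sides have order $\ln m$. In general, $\lambda$ and $\ln(1/\epsilon)$ lie between $1$ and $\ln m$. The remaining statements follow because $m^{1/\lambda}\leq(\ln m)^{O(1)}$ exactly when $\lambda=\Omega(\ln m/\ln\ln m)$, and $m^{1/\lambda}=m^{o(1)}$ exactly when $\lambda\to\infty$.
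\end{proof}

\end{document}
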